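\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\top}

\begin{document}

\title{The Communication Complexity of\\ Non-Convex Optimization over Tree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many bits per link are needed to find an $\eps$-stationary point of a non-convex problem over a tree with $N$ nodes. Neighbors share at most $m$ variables, the local objectives are non-negative and have bounded derivatives of orders $2$ to $q+1$, the shared variables of a global minimizer lie in a known box, and local computation is free. For $m\ge2$, we show that the worst-case cost is $\eps^{-\alpha}$ with $\alpha=\frac{q+1}{q}\cdot\frac{m}{m+2}$, up to logarithms and factors polynomial in the number of variables. For $m=q=1$ the exponent is $\frac12$. For $q=1$, $m\ge2$ and $N$ at least polylogarithmic in $1/\eps$, the dependence on the network size is sharp as well: the cost is $(N/\eps^2)^{m/(m+2)}$ up to logarithms. For $m\geq2$, the upper bounds are attained by one coarse dynamic programming sweep followed by sweeps with local models. The lower bounds hold for randomized protocols with arbitrary messages, on trees whose nodes have polylogarithmic degree and dimension. They are polynomial in $1/\eps$ for every $q$, even if neighbors share a single scalar.
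\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Radial power grids, scenario trees in model predictive control, and discrete-time optimal control all lead to optimization problems whose objective is a sum over the nodes of a tree, with only a few variables shared between neighbors. Decentralized methods exploit this structure by passing value functions along the links. These value functions can be represented either globally or locally.

\bigskip\noindent
Dynamic programming~\cite{Bellman} uses a global representation. It needs neither convexity nor a good initial guess, but a table with grid spacing $\eps$ in $m$ coupling variables has $\eps^{-m}$ entries. To avoid such tables, Jiang, Kouzoupis, Yin, Diehl and Houska~\cite{Jiang} proposed a multi-sweep method, in which the nodes repeatedly exchange local models of order $q$. They proved locally quadratic convergence for $q=2$. They also remarked, without giving a rate, that a regularized version converges globally to stationary points under further regularity assumptions. Message passing of this type has since been extended to graphs with cycles~\cite{Ding}. Global optimization is known to be expensive, both in communication~\cite{Alistarh} and, even on paths, in computation~\cite{DelPia}. The appeal of local models rests on the hope that stationary points are much cheaper.

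\bigskip\noindent
The existing lower bounds do not decide how far this hope is justified. The bound $\eps^{-(q+1)/q}$ of~\cite{Carmon} and its decentralized relatives~\cite{SunHong,Tyurin} need high dimensions and restrict the way in which algorithms access the objective. In fixed dimension $d$, Vavasis~\cite{Vavasis} combined a grid search with gradient descent, in the spirit of Aldous~\cite{Aldous}, and obtained $O(\eps^{-2d/(d+2)})$ oracle calls. This bound was improved in~\cite{Bubeck,Hollender}, and recent preprints obtain further oracle bounds in fixed dimension, using recursive multi-scale constructions~\cite{FixedA,FixedB}. However, a node that solves its own subproblem is far more powerful than a derivative oracle. Lower bounds for arbitrary messages were introduced for convex problems in~\cite{Tsitsiklis}. They are also known for discrete local search~\cite{BDN} and for potential games~\cite{BR}, but these results do not give sharp rates for smooth problems with a prescribed coupling dimension.

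\bigskip\noindent
Thus, to our knowledge, it has been open how much communication a globally convergent method for non-convex problems over trees needs. It was not even known whether scalar coupling allows a cost that is polylogarithmic in $1/\eps$. This paper determines the optimal exponent of $1/\eps$ for all $m\ge2$ and $q\ge1$, and for $m=q=1$, among protocols whose cost is polynomial in the number of variables. For $m\geq2$, the exponent is smaller than that of a fine dynamic programming sweep and smaller than that of local descent. It is attained by running a coarse version of the first and then the second, and no other choice of messages improves it. In particular, the exponent of Vavasis, which is not optimal for oracles, is optimal for communication over trees when $m\ge2$ replaces $d$.

\bigskip\noindent
Section~\ref{sec:model} states the assumptions and the results, and Section~\ref{sec:upper} presents the protocols. The main contribution is the lower bound in Section~\ref{sec:lower}. It is based on a smooth function whose stationary points all lie at the end of a long computation, and on a mechanism by which a node reads the data of its neighbors without being subject to any net force.

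\subsection*{Notation and Preliminaries}

The integers $m,q\ge1$ are fixed, and all constants may depend on them. Norms are Euclidean unless stated otherwise, and logarithms have base $2$. The symbol $\tO$ hides powers of $\log(n/\eps)$, where $n$ is the total number of variables and $0<\eps\le\frac12$.

We use one result from communication complexity. A search problem $\mathcal S$ assigns a non-empty set of valid outputs to every input in $\{0,1\}^\nu$. In the two-party problem $\mathcal S\circ\mathrm{IP}_b$, Alice holds $\mathsf U_1,\dots,\mathsf U_\nu\in\{0,1\}^b$ and Bob holds $\mathsf V_1,\dots,\mathsf V_\nu\in\{0,1\}^b$. They must solve $\mathcal S$ on the input whose $i$-th bit is $\mathsf U_i^\tr\mathsf V_i \bmod 2$. Let $R^{\rm dt}_{e}$ and $R^{\rm cc}_e$ denote the randomized query complexity and the public-coin communication complexity with error probability $e$.

\begin{theorem}[{\cite[Thm.~1.2]{Lifting}, for the inner product}]\label{thm:lift}
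There is a constant $c$ such that, for all $\mathcal S$, all $b\ge c\log\nu$ and all $e>0$,
\[
R^{\rm cc}_{e}(\mathcal S\circ \mathrm{IP}_b)=\Omega\big((R^{\rm dt}_{e'}(\mathcal S)-O(1))\,b\big)\qquad\text{with}\qquad e'=e+2^{-b/16}.
\]
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Communication over tree graphs}\label{sec:model}

\subsection{Tree-structured problems}

Consider a tree with $N\ge2$ nodes. Every link $e$ carries a vector $p_e$ of at least one and at most $m$ coupling variables. Node $i$ has private variables $z_i$ of any dimension, and $x_i$ collects $z_i$ and the vectors $p_e$ of its links. We study
\begin{equation}\label{eq:opt}
\min_{x=(z,p)\in\R^n}\;F(x)=\sum_{i=1}^N F_i(x_i).
\end{equation}
This is the problem of~\cite{Jiang} with connectivity matrices that select coordinates, after elimination of the consensus constraints. A point is \emph{$\eps$-stationary} if $\|\nabla F(x)\|\le\eps$.

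\begin{assumption}\label{ass}
The objectives satisfy the following conditions.
\begin{enumerate}
\item[(A1)] $F_i$ is $q+1$ times continuously differentiable, and $\|\nabla^sF_i\|\le1$ for $2\le s\le q+1$.
\item[(A2)] $F_i\ge0$ and $F_i(0)\le1$. For every $p$, the minimum of $F_i$ over $z_i$ is attained.
\item[(A3)] $F$ has a global minimizer with $\|p\|_\infty\le1$.
\end{enumerate}
\end{assumption}

\noindent
Condition (A3) is the a-priori bound that is needed to set up a dynamic programming grid. No regularity of minimizers or of value functions is assumed. Since every variable occurs in at most two terms, we have $\|\nabla^sF\|\le2$ for $2\le s\le q+1$.

\subsection{Protocols}

Node $i$ knows $F_i$, the tree, the dimensions and $\eps$. It has unlimited computing power and access to a shared random string. In every round it may send an arbitrary bit string to each neighbor. A round without any message must not be followed by further messages. Finally, node $i$ outputs a vector $x_i$, based on what it knows and what it has received. This model includes asynchronous protocols that are driven by the arrival of messages, because they can be run with unit delays.

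\begin{definition}
A protocol is \emph{correct} if, for all objectives satisfying Assumption~\ref{ass}, with probability at least $\frac23$ the outputs agree on all links and form an $\eps$-stationary point. Its \emph{cost} is the largest number of bits that cross a single link in any run on such objectives.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let $M=N\eps^{-(q+1)/q}$. Every tree admits correct protocols with the following costs:
\begin{enumerate}
\item $\tO(M^{m/(m+2)})$ if $q\in\{1,2\}$, and $\tO(n^qM^{m/(m+2)})$ if $q\ge3$;
\item $\tO((N/\eps)^{m/2})$ for every $q$.
\end{enumerate}
\end{theorem}

\noindent
The lower bound is stated in terms of the exponent
\begin{equation}\label{eq:alpha}
\alpha=\frac{q+1}{q}\cdot\frac{m}{m+2}\quad\text{if } m\ge2,\qquad\qquad \alpha=\frac{q+1}{3q+1}\quad\text{if } m=1.
\end{equation}

\begin{theorem}\label{thm:lower}
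There is a constant $C$ with the following property. For all $\eps\le\frac12$ and $N\ge C\log^5(1/\eps)$, there is a tree with $N$ nodes and $n\le CN$ variables on which every correct protocol has cost at least
\[
\frac{(\sqrt N/\eps)^{\alpha}}{\log^C(N/\eps)}.
\]
Every node of this tree has at most $C\log^5(N/\eps)$ neighbors and variables.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\alpha^\star$ be the infimum of all $a$ for which there is a constant $C'$ such that, for all $\eps$, every tree admits a correct protocol of cost at most $C'n^{C'}\eps^{-a}$.
\begin{enumerate}
\item If $m\ge2$ or $q=1$, then $\alpha^\star=\alpha$. If $m=1$ and $q\ge2$, then $\frac{q+1}{3q+1}\le\alpha^\star\le\frac{q+1}{3q}$.
\item Let $q=1$, $m\ge2$ and $N\ge C\log^5(1/\eps)$. The optimal cost for the worst tree with $N$ nodes and at most $CN$ variables is $(N/\eps^2)^{m/(m+2)}$, up to powers of $\log(N/\eps)$.
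\end{enumerate}
\end{corollary}

\begin{proof}
Compare the two theorems, using $N\le n+1$. For the first statement, apply Theorem~\ref{thm:lower} with $N=\lceil C\log^5(1/\eps)\rceil$, and use part 2 of Theorem~\ref{thm:upper} if $m=q=1$.
\end{proof}

\begin{example}
Suppose that neighbors share two variables, such as a voltage magnitude and a phase angle, and that $q=2$. A dynamic programming sweep with grid spacing $\eps$ has exponent $2$. The standard bound for regularized Newton steps has exponent $\frac32$. The optimal exponent is $\frac34$.
\end{example}

\begin{remark}
We have $\alpha>\frac13$ for all $m$ and $q$. Hence a correct multi-sweep method that sends $\tO(1)$ bits per link and sweep needs polynomially many sweeps in the worst case, whatever its models and its local convergence rate are. For $m=1$ this is an effect of the network. Two nodes that share one scalar and have no private variables can find an $\eps$-stationary point with $O(\log(1/\eps))$ evaluations of $F$ and $F'$~\cite{Chewi}.
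\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-phase sweep method}\label{sec:upper}

We fix a root, which can be elected as in~\cite{Jiang}. A \emph{sweep} is a backward pass from the leaves to the root, followed by a forward pass. Sweeps need no synchronization. The first part of Theorem~\ref{thm:upper} is attained by the following method.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: Two-phase sweep method}
\begin{enumerate}
\item Run one table sweep (Lemma~\ref{lem:table}) on the box $\|p\|_\infty\le1$, with $R=0$ and accuracy $\delta=NM^{-2/(m+2)}$.
\item Starting from the result, repeat local steps (Lemma~\ref{lem:step}) until an $\eps$-stationary point is returned.
\end{enumerate}}}
\end{center}

\subsection{Table sweeps}

We allow an additional term $R(p)=\sum_eR_e(p_e)$. Here $R_e\ge0$ is a quadratic function with $\nabla^2R_e\preceq2I$ that is known at both ends of $e$. In all uses of the next lemma, $1/\delta$, $\|\bar p\|$ and the coefficients of $R$ are bounded by a polynomial in $n/\eps$.

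\begin{lemma}\label{lem:table}
Let $\rho\le1$ and $\delta\le N$. Assume that $F+R$ has a global minimizer with $\|p-\bar p\|_\infty\le\rho$, where $\bar p_e$ is known at both ends of $e$. Then one sweep of cost $\tO(1+(\rho^2N/\delta)^{m/2})$ finds $x$ with $(F+R)(x)\le\min(F+R)+\delta$.
\end{lemma}

\begin{proof}
Let $h^2=\delta/(2Nm)$, and restrict every $p_e$ to a grid of spacing $h$ that covers its box. Rounding the coupling variables of the minimizer to the grid moves it by at most $h\sqrt{Nm}/2$. The gradient of $F+R$ vanishes at the minimizer and is $4$-Lipschitz, so the value increases by at most $\delta/4$.

Now run dynamic programming on the grid. For every grid value of the link $e$ to its parent, node $i$ minimizes the sum of $F_i$, $R_e$ and the tables of its children. It rounds the result up to a multiple of $h^2$ and sends it. In the forward pass, the nodes select the corresponding minimizers. By induction from the leaves, each table entry is at least the value that these selections produce in the subtree, and it exceeds the exact grid optimum by at most $h^2$ per node of the subtree. The additional error is thus at most $Nh^2\le\delta/2$. By (A1) and (A2), the entries are polynomially bounded, so each takes $\tO(1)$ bits.
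\end{proof}

\subsection{Local steps}

The next lemma adapts known regularization methods~\cite{Birgin,Royer} to messages of finite length. Its proof is given in Appendix~\ref{app}. For $q=2$, the nodes exchange quadratic models in the coupling variables, as in~\cite{Jiang}. For $q\ge3$, they forward Taylor coefficients to the root, which causes the factor $n^q$.

\begin{lemma}\label{lem:step}
Let the nodes hold a point $x$ with $F(x)\le2N$. There is a protocol that returns either an $\eps$-stationary point or a point $x^+$ with $F(x^+)\le F(x)-c\,\eps^{(q+1)/q}$, where $c>0$ is a constant. It uses $\tO(1)$ bits per link if $q=1$, an expected number of $\tO(1)$ sweeps with $\tO(1)$ bits per link if $q=2$, and $\tO(n^q)$ bits per link if $q\ge3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
The first phase of Algorithm~1 costs $\tO((N/\delta)^{m/2})=\tO(M^{m/(m+2)})$ bits per link. It ends at a point with $F(x)\le\min F+\delta\le2N$. Hence the second phase takes $O(\delta\eps^{-(q+1)/q})=O(M^{m/(m+2)})$ local steps. For $q=2$, we abort once the number of sweeps exceeds three times the bound on its expectation.
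\end{proof}

\subsection{Shrinking tables}

For scalar coupling and $q=1$, a better exponent is obtained by repeating table sweeps on shrinking boxes. The boxes are enforced by accumulating quadratic penalties, as in the variational principle of Borwein and Preiss~\cite{Borwein} and in~\cite{AllenZhu}. The choice of grid spacings follows gradient flow trapping~\cite{Bubeck,Hollender}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Let $\eps'=\eps/(C\log(1/\eps))$ with a large constant $C$. Set $\rho_s=2^{-s}$, $\lambda_s=\eps'/\rho_{s+1}$ and $\delta_s=\eps'\rho_{s+1}$, and choose $S$ with $2\eps'\le\rho_S<4\eps'$. For $s=0,\dots,S$, we compute a $\delta_s$-minimizer $x^s$ of $F+R^s$, where
\[
R^s(p)=\sum_{l<s}\lambda_l\|p-p^l\|^2,\qquad \nabla^2R^s\preceq (4\eps'/\rho_S) I\preceq2I.
\]
For $s\ge1$ a global minimizer exists. Indeed, $\min_zF(z,p)$ is non-negative, and it is continuous because it becomes concave when $\|p\|^2$ is subtracted.

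By the $\delta_s$-optimality of $x^s$, every $x$ with $(F+R^{s+1})(x)\le(F+R^{s+1})(x^s)+\delta'$ satisfies
\[
\lambda_s\|p-p^s\|^2\le\delta_s+\delta'.
\]
Taking $\delta'=0$ shows that Lemma~\ref{lem:table} applies in stage $s+1$ with $\bar p=p^s$ and $\rho=\rho_{s+1}$. In stage $0$ it applies by (A3). Each stage costs $\tO((N/\eps')^{m/2})$.

Taking $\delta'=\delta_{s+1}$ gives $\|p^{s+1}-p^s\|\le\sqrt2\rho_{s+1}$. Thus $\|p^S-p^s\|\le3\rho_{s+1}$ and $\|\nabla R^S(p^S)\|\le6S\eps'$. Moreover, $\|\nabla(F+R^S)(x^S)\|\le\sqrt{8\delta_S}\le4\eps'$. Therefore $\|\nabla F(x^S)\|\le(6S+4)\eps'\le\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bound}\label{sec:lower}

The construction depends on a large integer $k$. In this section, $X\lesssim Y$ means that $X\le k^{C}Y$ for a constant $C$. We first define a search problem that needs $2^k$ queries. Next, we encode it in a smooth function, and we distribute this function over a star. Finally, we rescale the star and join many copies of it.

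\subsection{A hierarchy of keys}

Consider a complete binary tree of height $k$, which is unrelated to the network. We call its vertices \emph{blocks}. The bottom blocks have level $0$, and the top block $*$ has level $k$. Set
\[
K=k+10,\qquad \ell=K(k+m+1),\qquad \nu_j=2^{\lceil j/m\rceil},\qquad \mathcal G_j=\{0,\dots,\nu_j-1\}^m.
\]
The elements of $\mathcal G_j$ are called \emph{cells}, and $2^j\le|\mathcal G_j|\le2^{j+m}$. A tuple in $\mathcal G_j^K$ is written as a string of $\ell$ bits by padding with zeros. Conversely, the leading bits of any such string define a tuple.

A \emph{table} contains a word of $4\ell$ bits for every block $v$, every $h\in\{1,\dots,K\}$ and every cell $c\in\mathcal G_j$, where $j$ is the level of $v$. The \emph{record} of a tuple $\pi=(c_1,\dots,c_K)$ at $v$ is the bitwise XOR of the $K$ words at $(v,h,c_h)$. It consists of four fields of $\ell$ bits: a \emph{tag}, a \emph{share}, and two \emph{pointers}.

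\begin{definition}
A table is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item Every block $v$ has exactly one tuple $\pi_v$, called its \emph{key}, whose record has tag $0$.
\item If $v$ has children $u$ and $u'$, then the shares of $\pi_u$ and $\pi_{u'}$ have XOR $\pi_v$, and the pointers of $\pi_v$ are $\pi_u$ and $\pi_{u'}$.
\end{enumerate}
The search problem $\mathcal S$ asks for $\pi_*$. If the table is not admissible, every output is valid.
\end{definition}

\noindent
Thus a key can be found either by searching its block or by finding the keys of both children. The idea of merging short certificates along a binary tree comes from incrementally verifiable computation~\cite{Valiant}, which has been used to show cryptographic hardness of local search~\cite{Bitansky}.

\begin{lemma}\label{lem:query}
We have $R^{\rm dt}_{1/2}(\mathcal S)\ge2^k$.
\end{lemma}

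\begin{proof}
Draw the keys independently and uniformly. Draw the shares of the keys uniformly subject to the XOR conditions, set their tags and pointers as required, and fill unused fields with zeros. Then draw all words uniformly subject to the records of the keys. The record of any other tuple is uniform. Hence, except with probability $2^{k+1}2^{K(k+m)}2^{-\ell}=2^{-9}$, the table is admissible with the drawn keys.

By averaging, it suffices to consider a deterministic algorithm that outputs $\pi_*$ with probability at least $\frac12-2^{-9}$. We let it query entire words, without repetition, and we append at most $K$ queries for the words of its output. A block is \emph{open} once all $K$ words of its key have been queried. It is opened \emph{directly} if, at that moment, it has neither an open parent nor two open children.

Given the keys, the replies can be generated one at a time. A reply that does not open a block is a fresh uniform word. A reply that opens a block is determined by the earlier replies and the record of the key. The share in this record is fresh and uniform if the sibling is not yet open. Otherwise it is determined by the share of the sibling and the key of the parent.

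Fix a block $v$ of level $j$ and modify this process as follows. Answer all queries to $v$ with fresh uniform words, and use $0$ instead of $\pi_v$ when forming the records of its parent and its children. The modified process is independent of $\pi_v$. It can be coupled to the true process so that both make the same queries until $v$, its parent, or both of its children have been opened. Among the first $\lfloor K|\mathcal G_j|/2\rfloor$ queries to $v$ in the modified process, let $n_h$ have index $h$. Conditionally on this process, these queries cover the key with probability
\[
\prod_{h=1}^K\frac{n_h}{|\mathcal G_j|}\le2^{-K},
\]
by the inequality of arithmetic and geometric means. Consequently, except with probability $2^{k+1-K}=2^{-9}$, every directly opened block of any level $j$ has received at least $K2^{j-1}$ queries.

Consider a block that is opened while it has no open parent. Either it is opened directly, or both of its children were opened while they had no open parent. So, if $*$ is open, every bottom block is equal to or lies below a directly opened block. The numbers $2^j$ of the directly opened blocks then sum to at least $2^k$. With positive probability, the original algorithm therefore makes at least $K2^{k-1}-K\ge2^k$ queries.
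\end{proof}

\subsection{Construction of the objective}

The objective has a scalar variable $t$, which acts as a clock and visits each block after its children. Further variables hold the keys that are currently needed. The objective decreases in $t$ if these keys are correct and increases otherwise. Hence the correct key of a block must lie in a well whose depth is comparable to the time spent on that block, and smoothness forces deep wells to be wide. This leads to the scales
\[
\beta=\max\Big\{\frac1{q+1},\frac1{qm}\Big\},\qquad r_j=2^{\beta j},\qquad \rho_j=\nu_jr_j,\qquad E_j=r_j^{q+1},\qquad T_j=2T_{j-1}+4E_j,
\]
with $T_{-1}=0$. Up to constants, $r_j$ is the width of a cell, $\rho_j$ is the width of all cells of a block, and $T_j$ is the time spent on a block of level $j$. The choice of $\beta$ gives $E_j\ge2E_{j-1}$ and
\begin{equation}\label{eq:scales}
1\le r_j\le\rho_j\le2E_j,\qquad 4E_j\le T_j\le4(j+1)E_j.
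\end{equation}

We fix four smooth functions on $\R$:
\begin{itemize}
\item $\theta$ is non-decreasing, equal to $0$ on $(-\infty,\frac13]$ and equal to $1$ on $[\frac23,\infty)$;
\item $\psi$ is non-increasing, equal to $1$ on $(-\infty,\frac12]$, equal to $0$ on $[1,\infty)$, and concave where $\psi\ge\frac14$;
\item $\sigma$ is non-decreasing with values in $[-3,7]$, is the identity on $[-2,6]$, and has a compactly supported derivative;
\item $\zeta\ge0$ is convex, vanishes on $[0,4]$, and satisfies $|\zeta'|=1$ outside $[-1,5]$.
\end{itemize}

\paragraph{Registers.}
A \emph{register} is a variable in $\R^{mK}$. At each level $j<k$, all left children share one register and all right children share another. The top block has its own register. We write $y_v$ for the register of $v$, and $y$ for the collection of all $2k+1$ registers. For a block $v$ of level $j$, a tuple $\pi$ and a width $w\ge r_j$, define
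\[
\chi_v(\pi,w)=\psi\big(\|\rho_j\sigma(y_v/\rho_j)-4r_j\pi\|/w\big),
\]
where $\sigma$ acts componentwise. For $w=W_j:=14\sqrt{mK}\rho_j$, this function of $y_v$ is identically $1$. For $w=r_j$, it is supported in the ball $\|y_v-4r_j\pi\|\le r_j$. These balls are disjoint for different $\pi$.

A \emph{reading} $\omega$ assigns an arbitrary record to every register. Given a reading, set
\[
Y_v=\sum_{\pi}\chi_v(\pi,r_j)\quad\text{if the tag read for $y_v$ is $0$},\qquad Y_v=0\quad\text{otherwise}.
\]

\paragraph{The penalty.}
Let $v$ have level $j$, left child $u$ and right child $u'$, and write $T=T_{j-1}$. Let $\hat\pi_v$ be the tuple given by the XOR of the shares read for $y_u$ and $y_{u'}$. Let $\check\pi_u$ and $\check\pi_{u'}$ be the tuples given by the pointers read for $y_v$. The interval $[2T,T_j]$ consists of four \emph{stages} of length $E_j$. For $s=1,\dots,4$, let $\theta_s=\theta((t-2T)/E_j-s+1)$, and set
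\[
w=W_j+\theta_2(r_j-W_j),\qquad \bar w=r_{j-1}+\theta_4(W_{j-1}-r_{j-1}),
\]
\[
Z_v=(1-\theta_3)\,Y_uY_{u'}\,\chi_v(\hat\pi_v,w)+\theta_3\,Y_v\,\chi_u(\check\pi_u,\bar w)\,\chi_{u'}(\check\pi_{u'},\bar w).
\]
Suppressing the argument $y$, we define recursively
\begin{equation}\label{eq:rec}
P_v(t)=\begin{cases}
P_u(t), & 0\le t\le T,\\
t(1-Y_u)+Y_uP_{u'}(t-T), & T\le t\le2T,\\
t(1-Y_u)+Y_u\,(t-T+\theta_1T)(1-Y_{u'}), & 2T\le t\le2T+E_j,\\
t(1-Z_v), & 2T+E_j\le t\le T_j.
\end{cases}
\end{equation}
For $j=0$, the first two cases are absent, the factors $Y$ and $\chi$ of the children are replaced by $1$, and $\hat\pi_v=0$ is the only tuple. In stage 2, the keys of the children guide $y_v$ to its key. In stage 4, the key of $v$ releases the children.

By induction, $P_v$ vanishes near $t=0$ and equals $t(1-Y_v)$ near $t=T_j$. Hence adjacent formulas in~\eqref{eq:rec} agree near their junctions, and $P_v$ is smooth for every reading. We define $P^\omega(t,y)$ to be $0$ for $t\le0$, to be $P_*(t)$ on $[0,T_k]$, and to be
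\[
\Big(t-\int_0^t\theta\Big(\frac{s-T_k}{E_k}-1\Big)\,\mathrm ds\Big)(1-Y_*)\qquad\text{for } t\ge T_k.
\]
The first factor equals $t$ up to time $T_k+E_k$, is non-decreasing, and is at most $T_k+2E_k$.

\paragraph{Correct readings.}
Unrolling~\eqref{eq:rec} places the stages of all blocks on the $t$-axis. Let $J_v$ be the closed interval from the end of the first stage of $v$ to the end of the fourth stage of its parent. For $v=*$, it extends to $+\infty$. If several blocks share a register, their intervals are disjoint, and the first stage of each lies between its own interval and the previous one.

A register is \emph{live} at $(t,y)$ if $t\in J_v$ and $\|y_v-4r_j\pi\|\le r_j$ for one of its blocks $v$ and some tuple $\pi$. The set of such points is closed, and on this set the pair $(v,\pi)$ is unique and locally constant. The reading of a register enters~\eqref{eq:rec} only at times in some $J_v$, and only through products that contain the factor $Y_v$. Therefore
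\begin{equation}\label{eq:live}
\text{$P^\omega(t,y)$ does not depend on the readings of registers that are not live at $(t,y)$.}
\end{equation}
Let $P(t,y)$ be the value of $P^\omega(t,y)$ when every live register reads the record of its pair $(v,\pi)$. Near any point, $P$ coincides with one function $P^\omega$, so $P$ is smooth. Finally, set
\[
\Phi(t,y)=D(t)+L(y)+2P(t,y),\qquad D(t)=-t+2\int_0^t\theta\Big(\frac{s-T_k}{E_k}\Big)\,\mathrm ds.
\]
Here $L(y)$ is the sum of $\rho_j\zeta(y_l/\rho_j)$ over all coordinates $y_l$ of all registers, where $j$ is the level of the register.

\begin{lemma}\label{lem:land}
There is $\eta\gtrsim1$ with the following property. If the table is admissible and $\|\nabla\Phi(t,y)\|\le\eta$, then all register coordinates of level $j$ lie in $[-\rho_j,5\rho_j]$, and $\|y_*-4r_k\pi_*\|<r_k$.
\end{lemma}

\begin{proof}
Let $\eta<1$. We have $\partial_t\Phi=-1$ for $t\le0$ and $\partial_t\Phi\ge1$ for $t\ge T_k+E_k$. So $0<t<T_k+E_k$.

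\emph{Step 1: a product formula.} By admissibility, $Y_v=\chi_v(\pi_v,r_j)$ on $J_v$. If $\theta_3<1$, then $\bar w=r_{j-1}$, and $\hat\pi_v=\pi_v$ wherever $Y_uY_{u'}\ne0$. If $\theta_3>0$, then $w=r_j$, and the pointers are correct wherever $Y_v\neq0$. Thus
\[
Z_v=\chi_u(\pi_u,\bar w)\,\chi_{u'}(\pi_{u'},\bar w)\,\chi_v(\pi_v,w).
\]
Unroll~\eqref{eq:rec}, using $1-abc=(1-a)+a(1-b)+ab(1-c)$. On every stage, and on $[T_k,T_k+E_k]$, this gives
\[
P=\sum_{i=1}^d\Omega_i(t)\,X_1\cdots X_{i-1}(1-X_i),\qquad 0\le d\le k+3.
\]
The factors $X_i=\chi_{v_i}(\pi_{v_i},w_i(t))$ belong to distinct registers. Inspecting the cases of~\eqref{eq:rec} and using~\eqref{eq:scales}, we find
\begin{equation}\label{eq:stack}
\Omega_1\ge\dots\ge\Omega_d,\qquad 1\le\Omega_i'\lesssim1,\qquad w_i\lesssim\Omega_i,\qquad |w_i'|\lesssim1.
\end{equation}
Indeed, all weights in $P_v(t)$ are at most $t$. The weights created by the second and third case are at least $T\ge r_{j-1}$, and those created by the fourth case are at least $E_j\gtrsim W_j$. Put $Q=X_1\cdots X_d$. Since the weights are ordered, a telescoping sum yields
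\begin{equation}\label{eq:mono}
-\frac{\partial P}{\partial X_i}=X_1\cdots X_{i-1}\Big(\Omega_i-\sum_{l>i}\Omega_lX_{i+1}\cdots X_{l-1}(1-X_l)\Big)\ge\Omega_i\prod_{l\ne i}X_l\ge\Omega_iQ.
\end{equation}

\emph{Step 2: the registers.} By~\eqref{eq:mono}, $P$ does not decrease when a register coordinate moves away from the corresponding coordinate of its key, which lies in $[0,4\rho_j]$. A coordinate outside $[-\rho_j,5\rho_j]$ would therefore give $\Phi$ a partial derivative of modulus at least $1$. This proves the first claim, and we may now ignore $\sigma$.

Let $\Delta_i=y_{v_i}-4r_j\pi_{v_i}$, where $j$ is the level of $v_i$, and let $R_i=\Delta_i^\tr\nabla_{y_{v_i}}P\ge0$. We have $\Delta_i^\tr\nabla_{y_{v_i}}L\ge0$, and $R_i=0$ unless $\|\Delta_i\|\le w_i$. Hence
\begin{equation}\label{eq:radial}
0\le2R_i\le\eta w_i.
\end{equation}

\emph{Step 3: the clock.} The factor $X_i$ is a function of $\Delta_i/w_i$. The variation of $w_i$ thus contributes $-R_iw_i'/w_i$ to $\partial_tP$. By~\eqref{eq:stack} and~\eqref{eq:radial},
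\begin{equation}\label{eq:clock}
\Big|D'(t)+2\sum_{i=1}^d\Omega_i'\,X_1\cdots X_{i-1}(1-X_i)\Big|\lesssim\eta.
\end{equation}
The sum is at least $1-Q$, and $D'\ge-1$. If $\eta$ is a sufficiently small inverse power of $k$, it follows that $Q>\frac14$. Then all $X_i$ exceed $\frac14$, and the concavity of $\psi$ gives $1-X_i\le-\Delta_i^\tr\nabla_{y_{v_i}} X_i$. With~\eqref{eq:mono} and~\eqref{eq:radial}, we obtain
\[
1-X_i\le\frac{R_i}{\Omega_iQ}\le\frac{2\eta w_i}{\Omega_i}\lesssim\eta.
\]
Now~\eqref{eq:clock} implies $|D'(t)|\lesssim\eta$. For sufficiently small $\eta\gtrsim1$ this excludes $t\le T_k$, where $D'=-1$. For $t>T_k$ we have $\chi_*(\pi_*,r_k)=Q>\frac14$, which proves the second claim.
\end{proof}

\subsection{Distribution over a star}

Write every bit of the table as $\mathsf U^\tr\mathsf V\bmod2$ with $\mathsf U,\mathsf V\in\{0,1\}^b$, where $b=\Theta(k)$ is large enough for Theorem~\ref{thm:lift}. The leaves of a star will know the strings $\mathsf U$, and its center, the \emph{hub}, will know the strings $\mathsf V$. The difficulty is that $\Phi$ is not a sum of functions of these two inputs. We let the hub pull on each leaf through a spring and read a bit from the elongation. A second leaf with opposite data cancels the force.

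\paragraph{Placing the cells.}
A register of level $j$ serves at most $2^{k-j}$ blocks. In their temporal order, assign to them offsets $o_v$ along a Hamiltonian path of the grid $4\rho_j\{0,\dots,\lceil2^{(k-j)/m}\rceil-1\}^m$ that starts at the origin. The points $o_v/r_j+4c$, with $c\in\mathcal G_j$, are then distinct points of $4\mathbb Z^m$. Let $o(t)$ start at $0$, move from the previous offset to $o_v$ by interpolation with $\theta_1$ during the first stage of $v$, and be constant otherwise. Thus $o(t)=o_v$ on $J_v$. For the $h$-th group $y_{v,h}\in\R^m$ of coordinates of the register, define the \emph{probe}
\[
\xi=(o(t)+y_{v,h})/r_j.
\]
By~\eqref{eq:scales}, its derivatives of order $s\ge1$ are $\lesssim r_j^{-s}$. Moreover, $\|o(t)\|_\infty\le16\,r_j2^{k/m}$.

\paragraph{The leaves.}
A \emph{channel} consists of a register, an index $h\le K$, one of the $4\ell$ positions in a word, and one of the $b$ positions in $\mathsf U$. It selects one bit $\mathsf u_{v,c}$ of the leaves' input for every block $v$ of the register and every cell $c$. Each channel has a positive and a negative leaf, so the star has $N_k=O(k^5)$ nodes. When discussing a leaf, we write $r=r_j$ for the scale of its register and $\xi$ for its probe.

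Fix $\gamma>0$ and a smooth function $\varphi$ with support in $(-2,2)^m$, such that $\|\nabla\varphi\|\le\frac14$, $\|\nabla^2\varphi\|\le\frac14$, and $\varphi(x)=\gamma x_1$ near $[-1,1]^m$. Using the sign of the leaf, put
\[
G(x)=\pm\sum_{v,c}(2\mathsf u_{v,c}-1)\,\varphi(x-o_v/r-4c).
\]
The terms have disjoint supports, so $x\mapsto x-2\nabla G(x)$ is a diffeomorphism of $\R^m$. Define $g$ by $g(x-2\nabla G(x))=G(x)-\|\nabla G(x)\|^2$. This function and its derivatives up to order $q+1$ are bounded by a constant. Differentiating the definition gives
\begin{equation}\label{eq:g}
\nabla g(x-2\nabla G(x))=\nabla G(x).
\end{equation}
The leaf has a private variable $z\in\R^m$, a coupling variable $p\in\R^m$, and the objective
\[
\Psi_{\rm leaf}=\Lambda r^{q+1}\big(\|(p-z)/r\|^2+g(z/r)\big),
\]
where $\Lambda\ge1$ will be chosen as a power of $k$.

\paragraph{The hub.}
The private variables of the hub are $t$, $y$, and one vector $a\in\R^m$ for every leaf. For each channel, it uses the vector $a$ of the positive leaf to form
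\[
\lambda=\theta\Big(\frac12+\frac{(\xi-a/r)_1}{2\gamma}\Big)\in[0,1].
\]
Given one bit for every channel, the hub can compute a reading for each live register. It combines these bits with its own strings $\mathsf V$ for the $K$ words specified by the pair $(v,\pi)$. Let $\widetilde P$ be the expected value of the resulting $P^\omega(t,y)$ when the bits are independent with means $\lambda$. By~\eqref{eq:live}, $\widetilde P$ is a well-defined, smooth and non-negative function, and it does not involve the strings $\mathsf U$.

Let $\vartheta(x)=\sum_l\vartheta_1(x_l)$, where $\vartheta_1$ is smooth, even and convex, equals $s^2/2$ on $[-1,1]$, and is affine on $[2,\infty)$. The objective of the hub is
\[
\Psi_{\rm hub}=D(t)+L(y)+2\widetilde P+\sum_{\rm leaves}\Lambda r^{q+1}\big(\vartheta(\xi-a/r)+\|(a-p)/r\|^2\big).
\]
We write $\Psi$ for the sum of all objectives of the star.

\begin{lemma}\label{lem:der}
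We have $\|\nabla^s\widetilde P\|\lesssim r_k^{q+1-s}$ for $2\le s\le q+1$. For every leaf, $\|\nabla_a\widetilde P\|\lesssim r^q$.
\end{lemma}

\begin{proof}
Call a function \emph{$j$-regular} if its derivatives of each order $0\le s\le q+1$ are $\lesssim r_j^{-s}$. There are only polynomially many variables in $k$, so it suffices to bound partial derivatives. By the product rule, a product of $O(k)$ functions that are $j$-regular and take values in $[0,1]$ is $j$-regular.

The functions $\chi$ of level $j$ in~\eqref{eq:rec} are $j$-regular. Indeed, their widths satisfy $w\ge r_j$ and $|w^{(s)}|/w\lesssim E_j^{1-s}/r_j\le r_j^{-s}$ for $s\ge1$, and their derivatives vanish unless the argument of $\psi$ lies in $[\frac12,1]$. The functions $\lambda$ of level $j$ are $j$-regular as well. Since $r_j\le2r_{j-1}$, the functions $\chi$ and $\lambda$ of all levels at least $j-1$ are $j$-regular.

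At any given time, unrolling~\eqref{eq:rec} writes $P^\omega$ as a sum of at most $k+2$ terms, in a way that does not depend on $\omega$. A term created by a block of level $j$ is a weight times a product of $O(k)$ factors of the form $Y$, $1-Y$ or $1-Z$. The weight divided by $E_j$ is $j$-regular, and the factors involve only registers of level at least $j-1$. The same holds for $t\ge T_k$, with $j=k$.

The expectation of such a term is multilinear in the functions $\lambda$ of these registers. Its derivatives with respect to them are differences of conditional expectations. So the expectation equals $E_j$ times a $j$-regular function, which proves the first bound. A vector $a$ of level $j'$ occurs only in terms with $j\le j'+1$. Each of them contributes $\lesssim E_j/r_{j'}\lesssim r_{j'}^q$ to $\nabla_a\widetilde P$.
\end{proof}

\begin{lemma}\label{lem:read}
There is $\Lambda\lesssim1$ with the following property. At every point with $\|\nabla\Psi\|\le1$, we have $\|\nabla\Phi(t,y)\|\lesssim\|\nabla\Psi\|$, and $\|p/r-\xi\|\le2$ for every leaf.
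\end{lemma}

\begin{proof}
Fix a leaf, and put $f=\nabla g(z/r)$ and $\tau=(\|\nabla\Psi\|+2\|\nabla_a\widetilde P\|)/(\Lambda r^q)$. The function $\widetilde P$ does not depend on $\Lambda$. By Lemma~\ref{lem:der}, we can therefore choose $\Lambda\lesssim1$ so that $\tau$ is below any prescribed constant. The gradients of $\Psi$ with respect to $z$, $p$ and $a$ give, in this order,
\[
2(p-z)/r=f+O(\tau),\qquad 2(a-p)/r=f+O(\tau),\qquad \nabla\vartheta(\xi-a/r)=f+O(\tau).
\]
By~\eqref{eq:g}, $\|f\|\le\frac14$. So $\xi-a/r$ lies in the region where $\vartheta$ is quadratic, and $\xi-a/r=f+O(\tau)$. This proves the bound on $p$, and it shows that $\xi=z/r+2f+O(\tau)$. Equation~\eqref{eq:g} also gives $f=\nabla G(z/r+2f)$. Hence
\begin{equation}\label{eq:spring}
\xi-a/r=\nabla G(\xi)+O(\tau).
\end{equation}

Suppose that the register of the leaf is live, with pair $(v,\pi)$ and $\pi=(c_1,\dots,c_K)$. Then $\xi$ is within distance $1$ of $o_v/r+4c_h$. For a positive leaf, the first component of $\nabla G(\xi)$ is thus $\gamma(2\mathsf u_{v,c_h}-1)$. By~\eqref{eq:spring}, $\lambda$ equals the bit $\mathsf u_{v,c_h}$ exactly, in a whole neighborhood of the point. Registers that are not live remain so in a neighborhood. By~\eqref{eq:live}, it follows that $\widetilde P=P(t,y)$ near the point.

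In particular, $\nabla_a\widetilde P=0$, and so $\tau=\|\nabla\Psi\|/(\Lambda r^q)$. Moreover,
\[
\nabla_{(t,y)}\Psi=\nabla\Phi+\sum_{\rm leaves}\Lambda r^{q+1}\Big(\frac{\partial\xi}{\partial(t,y)}\Big)^{\!\tr}(\xi-a/r).
\]
The two leaves of a channel have the same probe and opposite functions $G$. By~\eqref{eq:spring}, their joint contribution to the sum is $\lesssim\Lambda r^q\tau=\|\nabla\Psi\|$. Summing over the $O(k^5)$ channels completes the proof.
\end{proof}

\subsection{Scaling and proof of the lower bound}

\begin{lemma}\label{lem:star}
There are objectives on the star and a number $\eps_k\gtrsim2^{-k/\alpha}$ with the following properties. The objectives of the leaves depend only on the strings $\mathsf U$, and that of the hub depends only on the strings $\mathsf V$. If the table is admissible, then Assumption~\ref{ass} holds, and $\pi_*$ can be read from the private variables of the hub at every $\eps_k$-stationary point.
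\end{lemma}

\begin{proof}
Define $\mu$ by $(\mu r_k)^{(q+1)/2}=2^{-k/m}/32$. For every leaf, set $\kappa=(\mu r)^{(q-1)/2}\le1$. The new private variables are $\mu$ times the old ones, and the new coupling variables are $p^{\rm new}=\mu\kappa p$. In these variables, let
\[
F_i=\Gamma^{-1}\mu^{q+1}(\Psi_i-\inf\Psi_i),
\]
where $\Gamma$ is a sufficiently large power of $k$.

The coupling variables occur only in the squared norms. These become $(\Lambda/\Gamma)\|p^{\rm new}-\kappa z^{\rm new}\|^2$ and $(\Lambda/\Gamma)\|p^{\rm new}-\kappa a^{\rm new}\|^2$. By Lemma~\ref{lem:der} and the bounds on $\xi$, all other terms of $\Psi_i$ have derivatives of order $s$ that are $\lesssim r_k^{q+1-s}$ for $2\le s\le q+1$. After scaling, these derivatives are $\lesssim(\mu r_k)^{q+1-s}/\Gamma\le1/\Gamma$. This proves (A1).

Each $\Psi_i$ is coercive in its private variables. At the origin, $\xi=0$ and $\Psi_{\rm hub}=0$. Hence $\Psi_i(0)-\inf\Psi_i\lesssim E_k$ for all nodes. Since $\mu^{q+1}E_k\le1$, this proves (A2).

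The sum $\Psi$ is coercive, so it has a global minimizer. Lemmas~\ref{lem:read} and~\ref{lem:land} apply at this point. They give $\|\xi\|_\infty\le26\cdot2^{k/m}$ and
\[
\|p^{\rm new}\|_\infty\le(\mu r)^{(q+1)/2}(\|\xi\|_\infty+2)\le1,
\]
which is (A3).

Finally, $\|\nabla\Psi\|\le\Gamma\mu^{-q}\|\nabla F\|$, because $\kappa\le1$. By Lemmas~\ref{lem:read} and~\ref{lem:land}, there is $\eps_k\gtrsim\mu^q$ such that rounding $y_*/(4r_k)$ yields $\pi_*$ at every $\eps_k$-stationary point. By~\eqref{eq:alpha},
\[
q\beta+\frac{2q}{m(q+1)}=\frac1\alpha.
\]
Thus $\mu^q$ is a constant multiple of $2^{-k/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest integer with $k^{C_1}2^{k/\alpha}\le\sqrt N/\eps$, where $C_1$ is a large constant. If $C$ is large enough, then $k$ is large, $k=\Theta(\log(N/\eps))$, and $N_k\le N$. Take $N'=\lfloor N/N_k\rfloor$ stars, and join their hubs and the remaining nodes in a path. Each new link carries one variable on which no objective depends, and the remaining nodes have objective $0$. This tree has the claimed size. By the choice of $C_1$,
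\[
\eps\sqrt{10/N'}\le\eps_k.
\]

Suppose that a correct protocol on this tree has cost $B$. We may assume that $B\le(\sqrt N/\eps)^\alpha$. Fix any distribution of pairs $(\mathsf U,\mathsf V)$ with admissible tables, and let the input of Alice and Bob be drawn from it. Using public randomness, they place their input in a uniformly chosen star and draw independent inputs for all other stars from the same distribution. The resulting problem satisfies Assumption~\ref{ass}.

Alice simulates the leaves of the chosen star, and Bob simulates all other nodes. A run has at most $NB$ rounds with messages. Both players repeatedly announce the next round in which they would send to the other side if nothing arrived before then. They exchange the messages of the earlier of the two rounds, together with their addresses. At most $N_kB$ bits of the protocol cross this cut, so the simulation takes $O(N_k(B+1)\log(NB+2))\lesssim B+1$ bits. At the end, Bob rounds the top register of the chosen star and sends the resulting tuple, which takes $\ell$ bits.

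At an $\eps$-stationary point of the whole problem, at least nine tenths of the stars are $\eps_k$-stationary. The position of the chosen star is independent of the whole problem, and hence of the run. By Lemma~\ref{lem:star}, Bob's answer is therefore correct with probability at least $\frac23\cdot\frac9{10}=\frac35$.

The distribution was arbitrary, and every answer is valid on tables that are not admissible. The minimax principle thus gives $R^{\rm cc}_{2/5}(\mathcal S\circ\mathrm{IP}_b)\lesssim B+1$. Since $\frac25+2^{-b/16}\le\frac12$, Theorem~\ref{thm:lift} and Lemma~\ref{lem:query} yield $B\gtrsim2^k\gtrsim(\sqrt N/\eps)^\alpha$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Under Assumption~\ref{ass}, and among protocols whose cost is polynomial in the number of variables, we have determined the exponent of the communication that is needed to find stationary points over trees. It equals $\frac{q+1}{q}\cdot\frac m{m+2}$ for $m\ge2$, and $\frac12$ for $m=q=1$. Local models of value functions therefore reduce the cost of dynamic programming substantially, but no model of any order makes it polylogarithmic in $1/\eps$. Three questions remain open. For $m=1$ and $q\ge2$, our bounds do not meet; for $q=2$ they are $\frac37$ and $\frac12$. The dependence on $N$ has been determined only for $q=1$ and $m\ge2$. Finally, the hard trees contain nodes of polylogarithmic degree, so paths and trees of fixed size might admit smaller exponents.

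\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app}

The notation of this appendix is independent of Section~\ref{sec:lower}. Let $g=\nabla F(x)$ and $H=\nabla^2F(x)$. All local derivatives at $x$ are polynomially bounded, because $\|\nabla F_i\|^2\le2F_i\le4N$. Transmitted numbers are rounded to precision $\tau$, a sufficiently high power of $\eps/n$. Both ends of a link use the same rounded update, so their copies remain equal. One sweep computes a sum of local scalars with error $O(N\tau)$. The inequalities below are stated for exact steps. Rounding changes them by at most $\tau$ times a fixed polynomial in $n/\eps$, which is absorbed by their slack.

\paragraph{The case $q=1$.}
Neighbors exchange their partial gradients. If $\|g\|\le\eps/2$, they return $x$. Otherwise, the step $-g/2$ decreases $F$ by at least $\|g\|^2/4\ge\eps^2/16$.

\paragraph{The case $q\ge3$.}
The nodes forward their $O(n^q)$ Taylor coefficients to the root. The root finds a global minimizer $s$ of the Taylor polynomial of order $q$ plus $\|s\|^{q+1}$, and distributes it. The norm of $s$ is polynomially bounded. Taylor's theorem gives
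\[
F(x+s)\le F(x)-\tfrac12\|s\|^{q+1},\qquad \|\nabla F(x+s)\|\le(q+2)\|s\|^q.
\]
So either $(q+2)\|s\|^q\le\eps/2$, and $x+s$ is returned, or the required decrease is achieved.

\paragraph{The case $q=2$: linear algebra.}
Set $\mu=\sqrt\eps/2$ and $\sigma=\mu/(64\sqrt n)$. Consider $A=H+\lambda I$ with $|\lambda|\le3$. Node $i$ takes $\nabla^2F_i$ and adds $\lambda$ on its private variables and on the link to its parent. It then adds the matrices received from its children and obtains a matrix $B_i$. Let $D_i$ be the coordinate projection onto the link to its parent, with $D_i=0$ at the root. If $B_i+D_i$ is not positive definite, the node reports a failure. Otherwise it eliminates its other variables and sends the rounded Schur complement of $B_i$. This Schur complement lies between $-I$ and $4I$, so the message has $\tO(1)$ bits.

This procedure is exact elimination for a matrix $A+E$, where $E$ is block diagonal and $\|E\|\le m\tau$. If no node fails, then $\lambda_{\min}(A)>-m\tau$. If a node fails, then $\lambda_{\min}(A)\le m\tau$. To see this, extend the offending direction to the subtree by the eliminations, and by zero elsewhere; the parent contributes at most $D_i$ to the quadratic form. Bisection on $\lambda$ therefore determines $\lambda_{\min}(H)$ up to $O(\tau)$ in $\tO(1)$ sweeps.

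If $A\succeq\sigma I$, the same sweep with linear terms minimizes $\frac12s^\tr As-b^\tr s$ for a polynomially bounded vector $b$, and all messages are polynomially bounded. Rounding in the backward pass perturbs $A$ and $b$ by $O(\tau)$ per entry. For the forward pass, complete the squares. The suboptimality in the perturbed problem is $\frac12\sum_ie_i^\tr Q_ie_i$, where $e_i$ is the rounding error made by node $i$ and $Q_i\preceq6I$ is its pivot block. This is $O(n\tau^2)$. By strong convexity, we obtain $A^{-1}b$ up to $\tau$ times a fixed polynomial in $n/\eps$.

\paragraph{The case $q=2$: the step.}
We use the estimates
\[
F(x+s)\le F(x)+g^\tr s+\tfrac12s^\tr Hs+\tfrac13\|s\|^3,\qquad \|\nabla F(x+s)-g-Hs\|\le\|s\|^2.
\]
The bisection certifies that $\lambda_{\min}(H)\ge-\mu/2$ or that $\lambda_{\min}(H)\le-\mu/4$.

In the first case, let $A=H+\mu I$ and $s=-A^{-1}g$. If $\|s\|\le\mu$, then $\|\nabla F(x+s)\|\le2\mu^2=\eps/2$, and $x+s$ is returned. Otherwise, $\bar s=\mu s/\|s\|$ satisfies $g^\tr\bar s+\frac12\bar s^\tr A\bar s\le0$ by convexity. Hence $F(x+\bar s)\le F(x)-\mu^3/6$.

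In the second case, choose $\lambda$ such that $\sigma\le\lambda_{\min}(A)\le2\sigma$, and let $v_0$ be a corresponding unit eigenvector. Draw a uniform vector $b\in\{\pm1\}^n$ and compute $v=A^{-1}b$. By the Paley--Zygmund inequality, $|b^\tr v_0|\ge\frac12$ with probability at least $\frac3{16}$. In this event, $\|v\|\ge1/(4\sigma)$, and $\hat v=v/\|v\|$ satisfies
\[
\hat v^\tr H\hat v=\frac{b^\tr v}{\|v\|^2}-\lambda\le4\sigma\sqrt n+\lambda_{\min}(H)\le-\frac{3\mu}{16}.
\]
The nodes repeat the draw until they have verified that $\hat v^\tr H\hat v\le-\mu/8$, which takes $O(1)$ draws in expectation. They then take the step $s=\pm\mu\hat v/8$ with $g^\tr s\le0$. It decreases $F$ by at least $\mu^3/1024-\mu^3/1536=\mu^3/3072$. \qed

\end{document}
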